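# Trapped Forever at Every Sampling Ratio: Randomly Initialized Unit-Step Descent on a Whitened, Quantized Amplitude Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical arguments suggest that gradient descent can start in an informative region of a landscape, lose this information while descending, and never recover it. We prove the permanent loss of the signal in a model of real Gaussian phase retrieval. The algorithm is gradient descent with unit step on the whitened amplitude loss, with amplitudes that are quantized and cut off at a fixed level. For every fixed ratio $\alpha$ of measurements to dimension, however large, the descent from a random start reaches a strict local minimum. Its correlation with the signal vanishes in high dimension, uniformly over all times. For increasing, informative quantizers and large $\alpha$, the same algorithm started from a spectral estimate ends arbitrarily close to the signal direction. The proof needs no stability assumption and no bound on the number of iterations.

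*Keywords*: Phase Retrieval, Gradient Descent, Spurious Minima, Non-convex Optimization.

## 1. Introduction

A rough landscape may contain exponentially many bad minima that gradient descent never visits. To understand when optimization fails, one must therefore show that the trajectory itself ends in one of them.

Bonnaire, Biroli and Cammarota [1] proposed a scenario for such a failure in phase retrieval. In an intermediate range of signal-to-noise ratios, the Hessian at a random point has a negative direction correlated with the signal. The descent destroys this direction in finite time, whereas an overlap of order $N^{-1/2}$ needs a time of order $\log N$ to grow. The system is then trapped at the *equator*, the set of states uncorrelated with the signal, although a spectral initialization would have succeeded. At finite $N$, the apparent recovery threshold drifts upward with the dimension.

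The difficult part of this scenario is the permanence of the trap. Mean-field methods follow a limited number of iterations, and a trajectory that has become very slow may still escape later. Here we follow the trajectory to its end, in a model where trapping occurs at every value of $\alpha$.

### 1.1 Settings: phase retrieval with an amplitude loss

Let $w^\star\in\mathbb R^N$ be a unit vector. The rows $x_1,\dots,x_M$ of $X$ are independent $\mathcal N(0,I_N)$ vectors, with $M/N\to\alpha\in(0,\infty)$. Put $y_i=x_i\cdot w^\star$. The student observes $X$ and the amplitudes $\psi_i=\psi(y_i)$.

**Assumption A.** The function $\psi\ge0$ is even, takes finitely many values, vanishes for $|y|>y_{\max}$, and is not almost everywhere zero.

For instance, $\psi(y)$ may be $|y|$ rounded to any fixed precision, with saturated readings discarded. The loss is
$$\mathcal L(w)=\frac12|w|^2-\frac1M\sum_i\psi_i\,|x_i\cdot w|.\tag{1}$$
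Up to a constant, this is the amplitude loss $\frac1{2M}\sum_i(\psi_i-|x_i\cdot w|)^2$ with its quadratic term replaced by its expectation, which is why we call it *whitened*. Gradient descent with unit step reads
$$w^{t+1}=w^t-\nabla\mathcal L(w^t)=\frac1M\sum_i\psi_i\operatorname{sign}(x_i\cdot w^t)\,x_i.\tag{2}$$
It is the Gerchberg–Saxton iteration [2] with the adjoint of $X$ in place of its pseudo-inverse. The magnetization is $m(t)=w^t\cdot w^\star/|w^t|$. A random start is $w^0\sim\mathcal N(0,I_N/N)$, independent of $X$.

### 1.2 Prior analyses of phase retrieval

Spectral estimators correlate with the signal above a finite value of $\alpha$ [3, 4]. Randomly initialized descent on the intensity loss succeeds with polylogarithmic oversampling [5]. A large constant oversampling suffices for a smoothed amplitude loss, whose landscape then has no spurious minima [6]. Randomly initialized message passing also has finite thresholds [7]. For complex measurements, Waldspurger [8] conjectured that alternating projections succeed from a random start at large constant $\alpha$, and Zhang [9] proved success when $M$ is of order $N^{3/2}$ up to logarithms.

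On the negative side, [10] and [1] predict trapping with methods from glassy dynamics. Montanari and Wang [11] prove, for smooth losses, that the signal is not learned in a bounded number of steps, and they compute the Hessian spectrum on that time scale. General finite-size mean-field bounds reach about $\log N$ steps [12], and their long-time validity is raised as an open problem in [13]. None of these results determines where a failing trajectory ends.

## 2. Summary of our contributions

**Theorem 1 (permanent trapping).** *Under Assumption A, fix any $\alpha\in(0,\infty)$ and run (2) from a random start. With probability tending to one, the iteration reaches a strict local minimum of $\mathcal L$ in $O(N)$ steps. Moreover,*
$$\sup_{t\ge0}|m(t)|\longrightarrow0\quad\text{in probability as }N\to\infty .$$

**Theorem 2 (spectral initialization).** *Assume also that $\psi$ is nondecreasing on $[0,y_{\max}]$ and that $\mathbb E[\psi(y)(y^2-1)]>0$ for $y\sim\mathcal N(0,1)$. For every $\varepsilon\in(0,\frac12)$ there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$, the following holds with probability tending to one. From every start with $|m(0)|\ge\varepsilon$, iteration (2) ends at a point with $|m|\ge1-\varepsilon$. The leading eigenvector of $\sum_i\psi_ix_ix_i^{\mathsf T}$ is such a start.*

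Under the assumptions of Theorem 2, these results give the following picture.

I. **The initial curvature is informative.** As a distribution, the Hessian of (1) is
$$\mathcal H(w)=I-\frac2M\sum_i\psi_i\,\delta(x_i\cdot w)\,x_ix_i^{\mathsf T}.\tag{3}$$
Its average over the random start is $I-\sqrt{2/\pi}\,M^{-1}\sum_i\psi_ix_ix_i^{\mathsf T}+o(1)$. The lowest eigenvector of this matrix leads to the signal.

II. **The descent depletes the source of this curvature.** Only samples at the kink $x_i\cdot w=0$ contribute to (3). Proposition 2 bounds their number along the trajectory. At the final point, $\mathcal H=I$.

III. **No value of $\alpha$ restores recovery.** The random-start threshold diverges with $N$, while the spectral threshold stays bounded.

## 3. A motivating example

Take $\psi=\mathbf 1\{1\le|y|\le2\}$. If (2) is replaced by its expectation, a small magnetization is multiplied at each step by $\mathbb E[\psi y^2]/\mathbb E[\psi]>1$. This suggests recovery in $O(\log N)$ steps. Theorem 1 shows that reusing the data defeats this prediction at every fixed $\alpha$.

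Heuristically, the reason is a budget. The iterate moves only when some $\operatorname{sign}(x_i\cdot w)$ flips, and each flip lowers the loss by at least a constant times $1/M$. There are thus $O(M)$ flips in total, and they should amplify the signal by a bounded factor.

The obstacle is that these flips may occur a few at a time, over order $N$ iterations. That many products with $X$ can carry enough information to find $w^\star$. We therefore keep only a bounded number of snapshots of the trajectory. We show that the omitted steps have a short description, and that they carry almost no information about the hidden values $y_i$.

## 4. Theory of trapping at the equator

### 4.1 The number of flips as a clock

Condition on the $\psi_i$, delete the rows with $\psi_i=0$, and call $M$ the number of remaining rows. This only rescales the iterates. We may assume $cN\le M\le CN$. The rows are independent, $|y_i|\le C$, $c\le\psi_i\le C$, and the components of $x_i$ orthogonal to $w^\star$ are standard Gaussian. Constants $c,C$ depend only on $\alpha$ and $\psi$.

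For $s\in\{\pm1\}^M$, define the weight vector, the fields and the *cavity fields* by
$$w(s)=\frac1M\sum_i\psi_is_ix_i,\qquad h(s)=Xw(s),\qquad \tilde h_i(s)=h_i(s)-\frac{\psi_i|x_i|^2}{M}s_i .$$
Then $s^0=\operatorname{sign}(Xw^0)$, $s^{t+1}=\operatorname{sign}h(s^t)$ and $w^{t+1}=w(s^t)$. Almost surely no field vanishes. We write w.h.p. for "with probability tending to one".

**Lemma 1.** *W.h.p., $\|X\|<C\sqrt N$ and $c\le|w(s)|\le C$ for all $s$, and the following hold for every $s^0$.*

*(a) There are at most $CM$ flips in total.*

*(b) Let $f\le M$ and $\theta^2\ge C\frac fM\log\frac{eM}f$. In a time interval with at most $f$ flips, at most $C\frac{f^2}{M\theta^2}\log\frac{eM}{f}$ cavity fields move by $\theta$ or more from their initial value.*

*(c) In a time interval with at most $\Delta M$ flips, where $\Delta\le c$, the rows that flip more than once account for at most $C\Delta^2\log(1/\Delta)M$ flips.*

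The proof is in Appendix A. By (a), the signs reach a fixed point at a time $T\le CM$. Near $w(s^T)$ the loss is $\frac12|w-w(s^T)|^2$ plus a constant. This proves the first assertion of Theorem 1.

Fix a small $\delta>0$. We let $N\to\infty$ before $\delta\to0$, and set
$$\ell=\log(1/\delta),\qquad\nu=\delta^{1/30},\qquad a\lesssim b\iff a\le\ell^{C}b .$$
Let $M\tau_t$ be the number of flips up to time $t$. A *cell* is a nonempty set of times $t\le T$ with a given value of $\lfloor\tau_t/\delta\rfloor$. List the first and last times of the cells as
$$t_0\le t_1<t_2\le t_3<\dots\le t_K,\qquad K\le C/\delta,$$
and put $\sigma^k=s^{t_k}$. Cells are indexed by even $k$ and contain at most $\delta M$ flips. For odd $k$ we have $\sigma^{k+1}=\operatorname{sign}h(\sigma^k)$.

### 4.2 Depletion of the kink

**Proposition 2.** *Fix $\theta\in[\sqrt\delta,1]$ and $\Delta\in[\delta,c]$. W.h.p., after removing at most $C\Delta\ell/\delta$ exceptional cells,*
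$$\sum_{\text{remaining cells }k}\#\{i:|h_i(\sigma^k)|\le\theta\}\lesssim\frac{M\theta^2}{\delta\Delta}.$$

The proof is in Appendix B. A bounded density of fields would give the power $\theta$. The power $\theta^2$ is an averaged form of the pseudogap familiar from marginally stable glasses [14].

### 4.3 A coarse description of the trajectory

**Active rows.** From now on $\theta=\sqrt\delta/\nu$. Let $\theta_{ik}=\theta\sqrt{U_{ik}}$, with $U_{ik}$ independent and uniform on $[0,1]$. For a cell $k$, let $F_k$ be the set of rows that flip in it, and let $b_{ik}$ be the minimum of $|h_i(s^t)|$ over the cell. Define
$$A_k=F_k\cup\{i:|h_i(\sigma^k)|\le3\theta\}\cup\{i:b_{ik}\le\theta_{ik}\}.$$
A row is *jumpy* in a cell if its cavity field moves there by at least $\theta$. By Lemma 1(b), each cell has $\lesssim\delta\nu^2M$ jumpy rows. A row that belongs only to the third set above is jumpy.

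A cell is *crowded* if $|A_k|>\delta\nu^{-4}M$. Proposition 2 with $\Delta=\nu$ shows that there are $\lesssim\nu/\delta$ crowded cells. The *neighbors* of $i$ at level $k$ are
$$\mathcal N_i^k=\{i\}\cup\bigcup\{A_r:\ r\le k\text{ an uncrowded cell},\ i\in A_r\}.$$
This relation is symmetric. Put $\mathcal N^k_{ij}=\mathcal N^k_i\cup\mathcal N^k_j$.

**Classes.** We construct nested partitions $\mathcal T_0,\mathcal T_0',\mathcal T_1,\mathcal T_1',\dots$ of the rows. Let $V_k\subset\mathbb R^M$ be the space of vectors that are constant on the classes of $\mathcal T_k$. Let $P_k$ and $P_k'$ denote averaging over the classes of $\mathcal T_k$ and $\mathcal T'_k$. For a subspace $E$, $P_E$ is the orthogonal projection. Set
$$W_k=\mathbb Rw^0+X^{\mathsf T}V_k,\qquad\pi_k=P_{W_k}w^\star,\qquad g^k=X(w^\star-\pi_k),\qquad\mu_k^2=\sqrt\nu+|\pi_k|^2,$$
with $V_{-1}=\{0\}$. Note that $g^k\perp V_k$.

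The partition $\mathcal T_0$ groups rows by $(\psi_i,\sigma_i^0)$, except that *isolated* rows, defined below, are singletons. Put $D^0=(I-P_0)X\pi_0$ and fix a large constant $\Lambda$. The step from $k$ to $k+1$ is as follows.

1. Row $i$ is an *outlier* if $|D_i^k|>\Lambda\mu_k$. Let $n_i^k$ be the integer nearest to $D^k_i/\mu_k$ for outliers, and $0$ otherwise. Put $\Gamma_k=\sum_{\text{outliers}}(D_i^k/\mu_k)^2$.
2. The partition $\mathcal T_k'$ refines $\mathcal T_k$ according to $(\sigma_i^{k+1},n_i^k)$.
3. The partition $\mathcal T_{k+1}$ further turns the newly isolated rows into singletons.
4. We set $D^{k+1}=D^k-\mu_kn^k+(I-P_{k+1})X(\pi_{k+1}-\pi_k)$.

By induction, $D^k-X\pi_k\in V_k$.

An ordered pair $(i,j)$ has *weight* $\omega^k_{ij}=1/|G|$ if $i,j$ lie in the same class $G$ of $\mathcal T_k$ but in different classes of $\mathcal T'_k$. Otherwise its weight is zero. Its *load* on row $l$ is $(\mathbf 1_{\mathcal N}+P_k\mathbf 1_{\mathcal N})_l$, where $\mathcal N=\mathcal N_{ij}^k$. Row $l$ is isolated at level $k$ if one of the following holds.

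- (I1) It lies in $F_r$ for a crowded cell $r\le k$, or in $A_r$ for more than $\nu^{-5}$ uncrowded cells $r\le k$.
- (I2) $\sum_{r<k}\sum_j\omega^r_{lj}>1/\nu$.
- (I3) The weighted sum of the loads on $l$ from levels $r<k$ exceeds $\nu^{20}M$.

A non-isolated row has at most $\nu^{21}M+1$ neighbors. Hence each row has total weight at most $1/\nu+1$, and it receives total weighted load at most $2\nu^{20}M$ before it is isolated.

Let $f_k$ be the number of coordinates where $\sigma^k$ and $\sigma^{k+1}$ differ. Every pair of positive weight contains such a coordinate or an outlier, so
$$\sum_{i,j}\omega^k_{ij}\le2\Big(f_k+\frac{\Gamma_k}{\Lambda^2}\Big),\qquad\sum_{i,j}\omega_{ij}^k(D_i^k-D_j^k)^2\le12\mu_k^2(\Lambda^2f_k+\Gamma_k).\tag{4}$$

A level $k<K$ is *live* if $\mu_k\le1/\Lambda$. Since $g^k-(y-D^k)\in V_k$, at a live level $g^k$ varies by at most $C$ within each class of $\mathcal T'_k$.

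### 4.4 Two estimates

Let $\kappa_k\sqrt N$ be the smallest singular value of $P_{W_{k-1}}^\perp X^{\mathsf T}$ on $V_k\ominus V_{k-1}$, with $\kappa_k=1$ if that space is trivial. In the next two statements, $C$ does not depend on $\eta$ or $\Lambda$.

**Proposition 3 (the snapshots are almost typical).** *Let $\eta\in(0,1)$, let $\Lambda\ge\Lambda_0(\eta)$, and let $\delta$ be small. W.h.p., for every live level $k$:*

*(a) $\sum_{r\le k}\Gamma_r\le CM\big(\eta\log(\mu_k^2/\sqrt\nu)+\log\ell\big)$.*

*(b) The total weight up to level $k$ is $\lesssim M$. There are $\lesssim\nu M$ isolated rows at level $k+1$. The other classes of $\mathcal T_k'$ and $\mathcal T_{k+1}$ number $o(N)$.*

*(c) $\sum_{r\le k+1}\log_+(c/\kappa_r)\le C\log\ell$.*

*The bounds on isolated rows and on $\kappa_0$ also hold for $k=-1$.*

**Proposition 4 (the omitted steps are almost uninformative).** *Under the same conditions, there are random variables $\mathrm{err}_k\ge0$ such that, at live levels,*
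$$|(P_k'-P_k)y|^2\le C\sum_{i,j}\omega^k_{ij}(D^k_i-D^k_j)^2+\mathrm{err}_k,\qquad\text{and}\qquad\mathbb E\sum_{k\text{ live}}\mathrm{err}_k\lesssim\nu M$$
*for $N$ large.*

These are proved in Appendices C and D.

### 4.5 Proof of Theorem 1

The increment $\pi_{k+1}-\pi_k$ is the projection of $w^\star-\pi_k$ on the range of the map defining $\kappa_{k+1}$. The adjoint of that map sends $w^\star-\pi_k$ to $P_{k+1}g^k$. Therefore
$$|\pi_{k+1}-\pi_k|^2\le\frac{|P_{k+1}g^k|^2}{\kappa_{k+1}^2N}.\tag{5}$$

At the start, $|\pi_{-1}|\to0$. By symmetry and the law of large numbers, the averages of $y$ over the groups $(\psi_i,\sigma^0_i)$ tend to zero. Isolating $\lesssim\nu M$ rows then gives $|P_0g^{-1}|^2\lesssim\nu M$. Thus $|\pi_0|^2\lesssim\nu$ and $\mu_0^2\le2\sqrt\nu$.

Let $k$ be live, and let $I_k$ be the number of rows newly isolated at level $k+1$. The bounded oscillation of $g^k$ gives $|(P_{k+1}-P_k')g^k|^2\le CI_k$. Also $P'_kg^k=(P_k'-P_k)(y-D^k)$. Jensen's inequality gives
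$$|(P_k'-P_k)D^k|^2\le\sum_{i,j}\omega^k_{ij}(D^k_i-D^k_j)^2 .$$
Combine these bounds with Proposition 4, (4) and (5), and use $\log(1+x/\kappa^2)\le x/c^2+2\log_+(c/\kappa)$. This yields
$$\log\frac{\mu_{k+1}^2}{\mu_k^2}\le\frac CM\Big(\Lambda^2f_k+\Gamma_k+\frac{\mathrm{err}_k+I_k}{\sqrt\nu}\Big)+2\log_+\frac c{\kappa_{k+1}}.$$
By Markov's inequality, $\sum\mathrm{err}_k\le\sqrt\nu M$ except with probability $\lesssim\sqrt\nu$. Summing over levels and using Proposition 3 and $\sum f_k\le CM$, we obtain
$$\log\frac{\mu_{k+1}^2}{\sqrt\nu}\le C\eta\log\frac{\mu_k^2}{\sqrt\nu}+C\Lambda^2+C\log\ell .$$
Choose $\eta$ with $C\eta\le\frac12$, then $\Lambda$, then $\delta$ small. Since $\mu_k\le\mu_{k+1}$, we get $\mu_{k+1}^2\lesssim\sqrt\nu$, which is smaller than $\Lambda^{-2}$. By induction all levels are live, and $|\pi_K|^2\lesssim\sqrt\nu$.

Each $w(\sigma^k)$ belongs to $W_K$, and each $w(s^t)$ is within $C\sqrt\delta$ of some $w(\sigma^k)$. Hence $\sup_t|m(t)|\lesssim\nu^{1/4}$, except with probability at most $\ell^C\sqrt\nu+o(1)$. Letting $N\to\infty$ and then $\delta\to0$ proves the theorem. ∎

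## 5. Spectral initialization and the landscape away from the equator

We prove Theorem 2, returning to the unconditioned model. For a unit vector $w$, let $\hat F(w)$ be the right side of (2), and let $F(w)=\mathbb E\hat F(w)$.

Given $X$, Sauer's lemma leaves at most $(eM/N)^N$ sign patterns. For each pattern, the norm of the Rademacher-symmetrized sum has mean at most $C\sqrt{N/M}$. It is convex and $C\|X\|/M$-Lipschitz in the Rademacher variables. Convex concentration and a union bound give
$$\mathbb E\sup_w|\hat F(w)-F(w)|\le C\sqrt{\log\alpha/\alpha}.$$
By the Efron–Stein inequality, the supremum has variance $O(1/M)$, so the bound also holds w.h.p. These tools are in [15].

Let $w$ have magnetization $m\in(0,1)$. Put $\tau=m/\sqrt{1-m^2}$ and $\chi(y)=2\Phi(\tau y)-1$, where $\Phi$ and $\varphi$ are the Gaussian distribution function and density. The vector $F(w)$ has component $A=\mathbb E[\psi y\chi]$ along $w^\star$, and its orthogonal component has norm $B=\mathbb E[\psi\chi']/\tau$. Integrating by parts,
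$$A-\tau B=2\int_{(0,\infty)}\chi\varphi\,d\psi\ \ge\ \frac{2\chi(y_{\max})}{y_{\max}}\int_{(0,\infty)}y\varphi\,d\psi=\frac{\chi(y_{\max})}{y_{\max}}\,\mathbb E[\psi(y^2-1)]>0 .$$
The first inequality holds because $\chi$ is concave on $[0,\infty)$ and the only negative mass of $d\psi$ is at $y_{\max}$.

The population update of $m$ is therefore continuous, strictly above the identity on $(0,1)$, and equal to $1$ at $m=1$. Also $|F(w)|\ge F(w)\cdot w\ge c$. For large $\alpha$, the true update thus increases $|m|$ by a fixed amount on $[\varepsilon,1-\varepsilon/2]$, and it maps $[1-\varepsilon/2,1]$ into $[1-\varepsilon,1]$. This proves the first claim.

Finally, by [16], $M^{-1}\sum_i\psi_ix_ix_i^{\mathsf T}$ is w.h.p. within $C/\sqrt\alpha$ in operator norm of $\mathbb E[\psi]\,I+\mathbb E[\psi(y^2-1)]\,w^\star w^{\star\mathsf T}$. This proves the second claim. ∎

## 6. Discussion and perspectives

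**The trap is permanent.** Theorem 1 holds at all times and makes no assumption about aging or about the stability of the states visited. It is not explained by a wide barrier around the equator. By Theorem 2, any fixed magnetization suffices to escape once $\alpha$ is large.

**Successes at finite $N$ are finite-size effects.** In this model, the upward drift of the threshold described in [1] never saturates. We do not determine its rate.

**The kink matters.** A smoothed amplitude loss has a benign landscape at large constant $\alpha$ [6]. With a true kink, the negative curvature is carried by samples that the descent itself pushes away.

**What is not proved.** The exchange argument of Appendix D uses the unit step, the whitening and the quantization. We do not treat small steps, alternating projections with the pseudo-inverse, complex measurements, or the smooth loss of [1]. Theorem 2 gives approximate recovery, with an error that vanishes as $\alpha\to\infty$.

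## Appendix A. Uniform estimates on the flips

We use the standard bounds on the extreme singular values of Gaussian matrices [16]. Let $J^\circ$ be $XX^{\mathsf T}$ with its diagonal set to zero. A union bound over subsets gives, w.h.p., $\|X\|<C\sqrt N$, $|x_i|^2\ge N/2$ for all $i$, and
$$\|J^\circ_{SS}\|\le C\sqrt{Nf\log(eM/f)}\qquad\text{whenever }|S|\le f\le M.\tag{6}$$
Since $\mathbb P(\chi^2_{N-1}\le xN)\le(Cx)^{(N-1)/2}$, a union bound over $a\in\{0,\pm1\}^M$ also gives
$$\Big|\sum_i\psi_ia_ix_i\Big|^2\ge cN\,|\operatorname{supp}a| .\tag{7}$$
In particular, $c\le|w(s)|\le C$.

*Proof of Lemma 1(a).* If $s'=\operatorname{sign}h(s)$, then $w(s)\cdot(w(s')-w(s))\ge0$. By (7), $|w(s')|^2-|w(s)|^2$ is at least $c/M$ times the number of flips.

*Proof of (b).* List the flips in order. Each initial segment of the list is a union of dyadic blocks, with at most one block of each length $q\le f$. Let $B$ be a set of at most $f$ rows, and select one time for each row of $B$.

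Fix $q$. Group the rows of $B$ by the block of length $q$ that they use, and cut each group into pieces of size at most $q$. There are $O(f/q)$ pieces. By (6), the squared changes of cavity field caused by these blocks sum to at most
$$C\,\frac fq\cdot\frac{q^2}{M}\log\frac{eM}q .$$
Summing square roots over dyadic $q$, the squared maximal displacements of the rows of $B$ sum to at most $C(f^2/M)\log(eM/f)$. The condition on $\theta$ rules out $f$ rows with displacement $\theta$, and the claim follows.

*Proof of (c).* Suppose a row flips at steps $t<t'$, and not in between. Its cavity fields at these times differ by at least $2\psi_i|x_i|^2/M\ge c$. Consider the cases where the number of flips from $t$ to $t'$ lies in $(f/2,f]$, with $f$ dyadic.

Cut the interval into $O(\Delta M/f)$ pieces according to $\lfloor M\tau_t/f\rfloor$. Each row has at most three such cases starting in a given piece. Both times of such a case are within $2f$ flips of the start of that piece. By (b), each piece contributes at most $C(f^2/M)\log(eM/f)$ cases. Summing over the pieces and over dyadic $f\le2\Delta M$ proves (c). ∎

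## Appendix B. Gaussian conditioning and proof of Proposition 2

### B.1 Explorations

We use the conditioning technique of [17, 18]. Condition on $y$ and $w^0$. An *exploration* is an increasing sequence of subspaces $V_k\subset\mathbb R^M$, with $W_k=\mathbb Rw^0+X^{\mathsf T}V_k$. Stage $k$ first reveals $X^{\mathsf T}$ on $V_k$, and then $X$ on $W_k$. The space $V_{k+1}$ must be a function of what has been revealed.

Each revelation is a linear observation chosen from the past. Hence, given stage $k$, the *fresh block*
$$Z_k=P^\perp_{V_k}\,X\,P^\perp_{W_k+\mathbb Rw^\star}$$
is standard Gaussian on its product space. After the first half of stage $k+1$, the same holds with $V_{k+1}$ in place of $V_k$.

### B.2 Proof of Proposition 2

Divide time into $O(1/\Delta)$ *windows* according to $\lfloor\tau_t/\Delta\rfloor$. A flip is *single* if its row flips only once in the window.

At least $\delta M$ flips separate $t_{k-4}$ from $t_k$. Call cell $k$ exceptional if these two times lie in one window and fewer than $\delta M/2$ single flips separate them. By Lemma 1(c), there are at most $C\Delta\ell/\delta$ exceptional cells.

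In each window, distribute the remaining cells cyclically into $R=\lceil C_1\theta^2\ell/\delta\rceil$ lists. At least $cR\delta M$ single flips separate consecutive members of a list. Write $v_1,v_2,\dots$ for the vectors $(\psi_i\sigma^k_i)_i$ along a list.

On the rows that have not flipped in the window by the time of $v_{a-1}$, all of $v_1,\dots,v_{a-1}$ coincide. On these rows, $v_a$ has the opposite sign in at least $cR\delta M$ places and the same sign in at least $M/2$ places. So for $a\ge2$,
$$\operatorname{dist}\big(v_a,\operatorname{span}(v_1,\dots,v_{a-1})\big)^2\ge cC_1\theta^2\ell M.\tag{8}$$

Now fix a deterministic list that satisfies (8) and has at most $CM$ coordinate changes. There are at most $e^{CM\ell}$ such lists. Explore the spans $V_a$ of their initial segments. After the first half of stage $a$, the field vector of member $a$ has the form
$$h^a=(\text{known vector})+\gamma_aP^\perp_{V_a}z_a,$$
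with $\gamma_a$ known and $z_a$ standard Gaussian. For $C_1$ large and $a\ge2$, (8) gives $\gamma_a\ge\theta\sqrt\ell$, except with conditional probability $e^{-cN}$.

The components $P_{V_a}z_a$ are auxiliary and independent of $X$. They all have norm at most $\theta/C$ with a probability that is bounded below independently of $N$. Also $\gamma_a\le C$ on the event of Lemma 1. At the cost of a constant factor in probabilities, we may therefore replace $P^\perp_{V_a}z_a$ by $z_a$, which changes each field by at most $\theta$.

If $\zeta$ is Gaussian with standard deviation $\gamma\ge\theta\sqrt\ell$, then
$$\mathbb P(|\zeta|\le2\theta)\le C\,\mathbb P(\zeta<-\theta)+\delta .$$
Indeed, if $|\mathbb E\zeta|>3\gamma\sqrt\ell$, the left side is at most $\delta$. Otherwise, compare the densities on $[-2\theta,2\theta]$ and $[-5\theta,-\theta]$. Consequently, for a small constant $c$,
$$\mathbb E\exp\big(c\,\mathbf 1\{|\zeta|\le2\theta\}-\mathbf 1\{\zeta<-\theta\}\big)\le1+\delta .$$

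Apply this to every modified field, multiplied by the sign of its row, and take the product over rows and stages. A stage with small $\gamma_a$ contributes at most $e^{cM}$, which its probability offsets if $c$ is small. The product has expectation at most $2^Ke^{CM}$. Markov's inequality and a union bound show that, w.h.p., every list satisfies
$$\sum_a\#\{i:|h^a_i|\le\theta\}\le C\sum_a\#\{i:h^a_i\text{ disagrees with the sign of row }i\}+CM\ell .$$
The first member of the list is absorbed in the last term.

On the true trajectory, each disagreement is a flip at the next step. The right side is therefore at most $CM\ell$. There are $O(R/\Delta)$ lists, which proves the proposition. ∎

## Appendix C. A short code for the trajectory

### C.1 The code

The partitions $\mathcal T_k$ do not form an exploration, since they depend on the omitted steps. We supply the missing information as a *code*. Each fixed code will define an exploration.

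For a cell $k$ with $t_k<t_{k+1}$, let $E_k$ be the set where $\sigma^{k+1}$ differs from $\operatorname{sign}h(\sigma^k)=s^{t_k+1}$. Then $|E_k|\le\delta M$.

Put $\theta_0=\ell\sqrt\delta$. Suppose that $|h_i(\sigma^k)|>\theta_0$ and that the cavity field of $i$ moves by less than $\theta_0$ in the cell. Then $h_i$ keeps its sign, because a flip of $i$ towards that sign only increases $|h_i|$. Hence $i\notin E_k$.

Apply Lemma 1(b) with $\theta_0$, and Proposition 2 with $\theta_0$ and $\Delta=\ell^{-2}$. All but $CM/\ell$ of the pairs $(i,k)$ with $i\in E_k$ lie in the sets $\{i:|h_i(\sigma^k)|\le\theta_0\}$ of non-exceptional cells. These sets have total size $\lesssim M$. They are known at stage $k$, because $w(\sigma^k)\in W_k$.

A code specifies the following data:

- the number $K$, the one-point cells and the exceptional cells;
- at most $CM$ positions in the concatenation of the sets just described;
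- at most $CM/\ell$ further pairs $(i,k)$;
- at most $\sqrt\nu M$ isolated rows, with their levels of isolation.

The number of codes is at most
$$C(\delta)\binom{\ell^CM}{\le CM}\binom{CM/\delta}{\le CM/\ell}\binom{CM/\delta}{\le\sqrt\nu M}\le e^{CM\log\ell}.\tag{9}$$
Given a code, the rules of Section 4.3 define an exploration. W.h.p., some code reproduces the true partitions for as long as at most $\sqrt\nu M$ rows are isolated.

### C.2 Proof of Proposition 3

Fix a code, and suppose $\mu_{k+1}\le1/\Lambda$. Put $a=|\pi_{k+1}-\pi_k|$ and $v=w^\star-\pi_k$. Then
$$\pi_{k+1}-\pi_k=\frac{a^2}{|v|^2}\,v+q,\qquad q\perp W_k+\mathbb Rw^\star,\qquad|q|\le a .$$
Since $Xv=g^k$ has bounded oscillation on the classes of $\mathcal T_{k+1}$,
$$D^{k+1}=D^k-\mu_kn^k+\beta+|q|\,P^\perp_{V_{k+1}}z,\qquad\|\beta\|_\infty\le Ca^2 .$$
Here $z$ is standard Gaussian, and everything else is known after the first half of the stage.

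Consider the convex function $\Psi(\xi)=\prod_i(1+\eta e^{\xi_i^2/4})$. By Jensen's inequality, replacing $P^\perp_{V_{k+1}}z$ by $z$ can only increase the conditional expectation of $\Psi(D^{k+1}/\mu_{k+1})$.

Put $u=a^2/\mu_{k+1}^2<1$ and $\xi=D^k_i/\mu_k-n^k_i$. For $\Lambda$ large, $|\beta_i|/\mu_{k+1}\le u$. After the replacement, the new coordinate $\xi'$ is Gaussian with variance at most $u$, and its mean has modulus at most $\sqrt{1-u}\,|\xi|+u$. Thus
$$\mathbb Ee^{\xi'^2/4}\le\exp\Big(\frac u2+\frac{(\sqrt{1-u}\,|\xi|+u)^2}{4-2u}\Big)\le\exp\Big(\frac{\xi^2}4+u\Big(1+|\xi|-\frac{\xi^2}8\Big)\Big)\le e^{\xi^2/4}+Cu .$$

If $\eta e^{\Lambda^2/8}\ge3$, subtracting $n^k$ from $D^k/\mu_k$ divides $\Psi$ by at least $e^{\Gamma_k/8}$. Since $u\le\log(\mu_{k+1}^2/\mu_k^2)$, the process
$$\mathbf 1\{\mu_k\le1/\Lambda\}\;\Psi(D^k/\mu_k-n^k)\;\exp\Big(\frac18\sum_{r\le k}\Gamma_r\Big)\Big(\frac{\mu_k^2}{\sqrt\nu}\Big)^{-C\eta M}$$
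is a supermartingale. Its initial value is at most $e^{CM}$ when $|D^0|\le C\sqrt N\mu_0$, which holds on the event of Lemma 1. As $\Psi\ge1$, Markov's inequality and (9) prove (a) for all codes simultaneously.

We prove (b) for the true trajectory by induction on $k$. Rule (I1) isolates $\lesssim\nu M$ rows in total, by the bounds on crowded cells and on the sizes of uncrowded sets $A_r$. In particular, level $0$ is reproduced by a code.

Suppose a live level $k$ is reproduced by a code. By (a) and (4), the total weight up to level $k$ is $\lesssim M$. So (I2) isolates $\lesssim\nu M$ rows. Each pair of positive weight distributes total load at most $C\nu^{21}M$, so (I3) also isolates $\lesssim\nu M$ rows. Hence level $k+1$ is reproduced by a code.

By (a), only $\lesssim M/R^2$ rows have some $|n_i^r|>R$. The remaining non-isolated rows form at most $(CR)^{K+1}$ classes. Letting $R$ grow slowly proves (b). In particular, $\dim V_{k+1}\le N/8$.

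For (c), recall that an $n\times p$ standard Gaussian matrix with $n\ge p$ satisfies [19, Lemma 4.1]
$$\mathbb P(s_{\min}\le x\sqrt n)\le\Big(\frac{exn}{n-p+1}\Big)^{n-p+1}.\tag{10}$$
Stop each exploration before its dimension exceeds $N/8$. Applying (10) to the fresh block, the conditional expectation of $\max(1,c/\kappa_r)^{N/8}$ is at most $2$. Multiplying over $r$ and using (9) proves (c). ∎

### C.3 Two further consequences

Let $e_i$ denote the basis vectors of $\mathbb R^M$. For a pair with $\omega^k_{ij}>0$, define
$$d=x_i-x_j,\qquad E=V_k+\mathbb R^{\mathcal N_{ij}^k\setminus\{i,j\}}+\mathbb R(e_i+e_j),\qquad R=\mathbb Rw^0+X^{\mathsf T}E.\tag{11}$$
The space $E$ is orthogonal to $e_i-e_j$.

**Lemma 5.** *W.h.p., the following hold at every live level $k$.*

*(a) For all sets $S$ with $|S|\le N/8$, the map $P^\perp_{W_k}X^{\mathsf T}$ has smallest singular value greater than $\ell^{-C}\sqrt N$ on $(V_k+\mathbb R^S)\ominus V_k$.*

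*(b) The pairs with $|P_R^\perp d|^2<N/4$ have total weight $\lesssim1$.*

*Proof.* Part (a) follows from (10), with a union bound over codes, levels and sets.

For (b), suppose there are $n$ disjoint such pairs, where $n=\lceil\ell^{C_2}\rceil$. Let $S$ be the union of their neighbor sets, so that $|S|\le N/8$ for small $\delta$. Let $Q$ be the Gram operator of $Z_k^{\mathsf T}$ on $(V_k+\mathbb R^S)\ominus V_k$. The vectors $f=(e_i-e_j)/\sqrt2$ are orthonormal in this space.

The number $1/\langle f,Q^{-1}f\rangle$ is the squared distance from $Z_k^{\mathsf T}f$ to the image of $f^\perp$. This is at most $|P_R^\perp d|^2/2$, so $\langle f,Q^{-1}f\rangle>8/N$ for each pair.

For a fixed code, set $S$ and choice of pairs, the compression of $Q^{-1}$ to these vectors is the inverse of an $n\times n$ Wishart matrix with $n'\ge N/2$ degrees of freedom. Let $\lambda_a$ be the eigenvalues of that Wishart matrix divided by $n'$. Then $\sum_a1/\lambda_a\ge4n$, which forces $\prod_{\lambda_a<1/2}\lambda_a^{-1}\ge2n$.

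The Cramér rate $\frac12\sum_a(\lambda_a-1-\log\lambda_a)$ is then at least $c\log n$. So the probability is at most $e^{-cN\log n+o(N)}$. For $C_2$ large, this beats the $e^{CM\log\ell}\,2^MM^{2n}$ choices.

All the pairs in (b) therefore meet a set of at most $2n$ rows, and their weight is at most $4n$. ∎

## Appendix D. Exchanging two hidden labels

We use the notation (11) and set
$$p=P_Rw^\star-\pi_k,\qquad\text{so that}\qquad d\cdot P_Rw^\star=D_i^k-D_j^k+d\cdot p.\tag{12}$$
Below, $\sum\omega(\cdots)$ denotes the weighted sum over all pairs and all live levels. The next lemma is proved in D.3.

**Lemma 6.** *For $N$ large, $\mathbb E\sum\omega\,\big[\min(1,|d\cdot p|)+\mathbf 1\{|p|>\frac14\}\big]\lesssim\nu M$.*

All the weighted sums that we bound are deterministically $O(M)$ on $\{K\le C/\delta\}$. The complement of this event has exponentially small probability by Appendix A, and there is a deterministic bound on $K$ of order $M/\delta$ whenever (7) holds. To avoid treating it separately, we declare levels beyond $C/\delta$ not live. Events of probability $o(1)$ then contribute $o(M)$ to every expectation.

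### D.1 The exchange

Fix $k,i,j$ with $\omega_{ij}^k>0$. Call the pair *regular* if
$$|P_Rw^\star|\le\tfrac12,\qquad|d\cdot P_Rw^\star|\le1,\qquad\rho^2:=|P_R^\perp d|^2\ge N/4 .$$
Let $\hat v$ be the unit vector along $P_R^\perp w^\star$, and put $\zeta=d\cdot\hat v$. Then
$$\zeta=\frac{y_i-y_j-d\cdot P_Rw^\star}{|P^\perp_Rw^\star|},\qquad\text{and we set}\qquad\zeta'=\frac{y_j-y_i-d\cdot P_Rw^\star}{|P^\perp_Rw^\star|}.$$
Define $d'$ from $d$ by replacing $\zeta$ with $\zeta'$, and rescaling the component orthogonal to $R+\mathbb R\hat v$ so that $|d'|=|d|$. Let $\Theta X$ be the matrix obtained by replacing $d$ with $d'$, keeping $x_i+x_j$ and all other rows fixed.

For fixed $E$, the map $\Theta$ is an involution that preserves regularity and exchanges $y_i$ and $y_j$. It satisfies $|d'-d|\le C$ and $d'-d\perp R$. It preserves all scalar products among the rows of $\mathcal N_{ij}^k$.

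Since $\psi_i=\psi_j$, the joint density of the rows is unchanged. On a sphere of radius $\rho$ in dimension $n\le N$, one coordinate has density proportional to $(\rho^2-\zeta^2)^{(n-3)/2}$. The map $\zeta\mapsto\zeta'$ is a reflection, and $|\zeta'^2-\zeta^2|\le C|d\cdot P_Rw^\star|$. The Radon–Nikodym factor of $\Theta$ is therefore
$$\varrho=1+O(|d\cdot P_Rw^\star|).\tag{13}$$

Let $\mathcal O$ be the event that the pair is regular and that $X$ and $\Theta X$ produce the same *record*. The record consists of the signs up to time $t_{k+1}$, the times $t_0,\dots,t_{k+1}$, and the sets $A_r$ for $r\le k$.

Rows $i,j$ share a class at all levels up to $k$, and $d'-d\perp W_k$. By induction on the level, on $\mathcal O$ both matrices have the same $W_r$, $D^r$, $\mathcal T_r$ and $\mathcal T_r'$ for $r\le k$. Hence $\Theta$ is an involution of $\mathcal O$, and (13) applies there.

**Lemma 7.** *The regular pairs for which $\mathcal O$ fails have expected total weight $\lesssim\nu M$.*

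*Proof.* Evaluate the fields of both matrices along the sign history of $X$. We show that their signs agree, so that the histories agree by induction on time. At each $\sigma^r$ with $r\le k$, the fields are identical. Within a cell $r\le k$, the fields are obtained from those at $\sigma^r$ through scalar products with the rows of $F_r$. There are three cases.

*The cell is crowded.* The rows of $F_r$ are isolated, so they belong to $W_k$ and differ from $i,j$. No field changes.

*The cell is uncrowded and $i,j\notin A_r$.* Only the fields of $i$ and $j$ change, by at most $C\sqrt\delta<\theta$. If neither row is jumpy, these fields have modulus at least $2\theta$ throughout the cell. Their signs and $A_r$ are then preserved. There are $\lesssim\nu^2M$ rows that are jumpy in some cell, and by (I2) the pairs containing them have weight $\lesssim\nu M$.

*The cell is uncrowded and $i$ or $j$ lies in $A_r$.* Then $A_r\subset\mathcal N_{ij}^k$, and the fields of the rows in $\mathcal N^k_{ij}$ are unchanged. Another row $l$ is affected only if $i$ or $j$ lies in $F_r$. Its field then changes by at most
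$$c_l=C\,|x_l\cdot(d'-d)|/M,\qquad\text{where}\quad\sum_lc_l^2\le C/M .$$
This is harmless for rows that are not jumpy. For a jumpy row $l\notin A_r$, it is harmless unless $\theta_{lr}\ge b_{lr}-c_l$.

Condition on $X$ and on all the sets $A_r$, which together determine $d'$. Then $\theta_{lr}$ has density proportional to $x$ on $[0,\min(b_{lr},\theta)]$. The last event has conditional probability at most $2c_l/\min(b_{lr},\theta)$. By Cauchy–Schwarz, the failure probability in cell $r$ is at most $C\sqrt{Y_r/M}$, where
$$Y_r=\sum_{l\notin A_r\text{ jumpy in }r}\min(b_{lr},\theta)^{-2},\qquad\mathbb E[Y_r\mid X]\le\frac{\#\{\text{jumpy rows in }r\}}{\theta^2}\lesssim\nu^4M .$$
The pairs meeting $F_r$ have weight at most $C|F_r|/\nu$, and $\sum_r|F_r|\le CM$. The expected weight of these failures is therefore $\lesssim\nu^{-1}\nu^2M$.

We have preserved the fields' signs through the last time of each cell $r\le k$. So the following step is also preserved, and with it the endpoints of the cells. ∎

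### D.2 Proof of Proposition 4

The argument follows the method of exchangeable pairs [20]. For a class $G'$ of $\mathcal T_k'$ inside a class $G$ of $\mathcal T_k$, define
$$\bar Y_{G'}=\frac1{|G'|}\sum_{i\in G',\,j}\omega^k_{ij}(y_i-y_j),\qquad B_{G'}=\frac{C_0}{|G'|}\sum_{i\in G',\,j}\omega^k_{ij}|D^k_i-D^k_j| .$$
Thus $\bar Y_{G'}$ is the mean of $y$ on $G'$ minus its mean on $G$. Let
$$S_{G'}=\operatorname{sign}(\bar Y_{G'})\,(|\bar Y_{G'}|-B_{G'})_+,\qquad\mathrm{err}_k=2\sum_{G'}|G'|S_{G'}^2 .$$
The first assertion follows from $\bar Y^2\le2B^2+2S^2$ and Jensen's inequality.

Since $S^2=S\bar Y-|S|B$, we have
$$\frac{\mathrm{err}_k}2=\sum_{i,j}\omega^k_{ij}\Big[(y_i-y_j)S_{G'(i)}-C_0|D^k_i-D^k_j|\,|S_{G'(i)}|\Big].\tag{14}$$

On $\mathcal O$, the exchange reverses $y_i-y_j$, preserves $\omega^k_{ij}$ and $B_{G'}$, and changes $S_{G'}$ by $O(1/|G'|)$. A change of variables using (13) and (12) gives
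$$\mathbb E\big[\omega^k_{ij}(y_i-y_j)S_{G'};\mathcal O\big]\le C\,\mathbb E\Big[\omega^k_{ij}\Big(|S_{G'}|\,|D^k_i-D^k_j|+\min(1,|d\cdot p|)+\frac1{|G'|}\Big);\mathcal O\Big].$$
We include in $\mathcal O$ the condition that $k$ is live, which is invariant under the exchange. For $C_0$ large, the first term on the right is cancelled in (14). The second is controlled by Lemma 6. The third sums to at most the number of non-isolated classes, which is $o(N)$.

Off $\mathcal O$, the bracket in (14) is at most $C$. It is nonpositive when $|D_i^k-D_j^k|>\frac12$, if $C_0$ is large. In the remaining cases, one of the following holds:

- $|d\cdot p|>\frac12$ or $|p|>\frac14$;
- $\rho^2<N/4$;
- the pair is regular but $\mathcal O$ fails.

Lemmas 6, 5(b) and 7 bound the expected weight of these cases by $\lesssim\nu M$. ∎

### D.3 Proof of Lemma 6

**Step 1: a Gaussian inequality.** Let $b$ be a smooth, divergence-free vector field on an open subset $\mathcal S$ of a Euclidean space. Suppose that $b$ is $\frac12$-Lipschitz on $\mathcal S$ and that $|b|^2+\|\nabla b\|_{\rm HS}^2\le B$ there. For a standard Gaussian vector $Z$,
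$$\mathbb E\big[e^{\langle Z,b(Z)\rangle};\,Z\in\mathcal S\big]\le e^{B}.\tag{15}$$
Indeed, $z\mapsto z-b(z)$ is injective on $\mathcal S$. Its Jacobian is at least $\exp(-\operatorname{tr}\nabla b-\|\nabla b\|_{\rm HS}^2)$, and its image has Gaussian measure at most one. This is the finite-dimensional form of the change of variables studied in [21].

**Step 2: sampling pairs.** For each $(k,i)$, use an independent uniform variable to pick $j$ uniformly in the class of $i$. Keep the triple $(k,i,j)$ if $k$ is live and $\omega^k_{ij}>0$. It is thus kept with probability $\omega^k_{ij}$.

By Hoeffding's inequality, w.h.p. there are $\lesssim M$ kept triples, and each row receives load at most $3\nu^{20}M$ from them before its isolation.

Discard a triple if one of its rows occurs in more than $\nu^{-2}$ triples. By (I2) and Markov's inequality, a kept triple is discarded with probability at most $C\nu$. It therefore suffices to show that, w.h.p., the retained triples satisfy
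$$\sum|p|^2\lesssim\nu^{20}M,\qquad\sum|d\cdot p|\lesssim\nu^2M .\tag{16}$$

Say that a row *moves* at a transition if it changes sign, is an outlier, or becomes isolated. There are $\lesssim M$ moves in total. Divide the live levels into $\lesssim1$ consecutive blocks, each containing at most $N/16$ moves. It is enough to prove (16) for one block, starting at a level $k_0$.

Within the block, each space $E$ of (11) lies in $V_{k_0}+\mathbb R^S$ for some $S$ with $|S|\le N/8$.

**Step 3: freezing the discrete data.** Condition on the sampling variables. Fix a code and condition on stage $k_0$ of its exploration. Also fix:

- the uncrowded sets $A_r$;
- the moves in the block, with their values $n_i^k$;
- the retained triples, with one sign for each.

We consider only choices satisfying the size, load and multiplicity bounds above. By Proposition 3(a), there are at most $\exp(\ell^C\nu^{-4}M)$ of them.

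The spaces $V_k$ and $E$ are now fixed. The vectors $\pi_k$, $g^k$ and $p$ are functions of the fresh block $Z=Z_{k_0}$. Let $\mathcal S$ be the open set on which $\|X\|<C\sqrt N$ and Lemma 5(a) holds at level $k_0$. The true matrix belongs to $\mathcal S$ w.h.p.

**Step 4: size and Lipschitz constant of $p$.** Let $L_E$ be the restriction of $P^\perp_{W_{k_0}}X^{\mathsf T}$ to $E\ominus V_{k_0}$. Then
$$p=(L_E^{\mathsf T})^+P_Eg^k .$$
For injective matrices of the same size, $\|A^+-B^+\|\le C\|A^+\|\|B^+\|\|A-B\|$ [22]. Take two points of $\mathcal S$, mark the quantities at the second with a tilde, and put $\epsilon=\|Z-\tilde Z\|$. We obtain
$$|p|\lesssim\frac{|P_Eg^k|}{\sqrt N},\qquad|p-\tilde p|\lesssim\frac{\epsilon\,|P_Eg^k|}{N}+\frac{|P_E(g^k-\tilde g^k)|}{\sqrt N},\qquad\|P_{W_k}-\tilde P_{W_k}\|\lesssim\frac\epsilon{\sqrt N}.\tag{17}$$

For $f\perp V_k$ and $\mathcal N=\mathcal N^k_{ij}$, we claim
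$$|P_Ef|^2\le2\sum_lf_l^2\,(\mathbf 1_{\mathcal N}+P_k\mathbf 1_{\mathcal N})_l .$$
It suffices to project on the larger space $V_k+\mathbb R^{\mathcal N}$, class by class. If at least half of a class lies in $\mathcal N$, use the full norm of $f$ on it. Otherwise, use that $f$ sums to zero on the class, and apply Cauchy–Schwarz.

Such an $f$ vanishes on isolated rows. The load bound therefore gives, for any family $f^k\perp V_k$,
$$\sum_{\text{triples}}|P_Ef^k|^2\le C\nu^{20}M\sum_l\max_k(f^k_l)^2 .\tag{18}$$

Dyadic decomposition of the block, as in the Rademacher–Menshov inequality, gives
$$\sum_l\max_k(f_l^k)^2\lesssim|f^{k_0}|^2+\max\sum_a|f^{k_{a}}-f^{k_{a-1}}|^2,$$
where the maximum is over increasing sequences of levels. For $f^k=g^k$, the right side is $O(N)$, because the increments of $\pi_k$ are orthogonal.

For $f^k=g^k-\tilde g^k$, we show that it is $\lesssim\epsilon^2$. Note first that $f^{k_0}=0$. Let $Q_a=P_{W_{k_a}}-P_{W_{k_{a-1}}}$, complete these projections to a resolution of the identity, and define $\tilde Q_a$ likewise. We have
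$$Q_a-\tilde Q_a=Q_a(I-\tilde Q_a)-(I-Q_a)\tilde Q_a .$$
Applied to $w^\star$, the second terms have total squared norm $\lesssim\epsilon^2/N$, by (17). The first terms have total squared norm $|\sum_{a\ne a'}Q_a\tilde Q_{a'}w^\star|^2$.

Group the index pairs $a\ne a'$ by the pair of sibling dyadic intervals that separates them. At each of the $O(\ell)$ scales we get an orthogonal sum of operators, each of norm $\lesssim\epsilon/\sqrt N$. Hence $\sum_a|(Q_a-\tilde Q_a)w^\star|^2\lesssim\epsilon^2/N$. Since $g^k=y-X\pi_k$, the bound $\lesssim\epsilon^2$ follows.

Combining (17) and (18) now gives
$$\sum|p|^2\lesssim\nu^{20}M,\qquad\sum|p-\tilde p|^2\lesssim\nu^{20}\epsilon^2 .\tag{19}$$
The first bound is the first half of (16).

**Step 5: conclusion.** Let $p^\circ=P^\perp_{W_{k_0}+\mathbb Rw^\star}\,p$. With the signs fixed in Step 3, define
$$b(Z)=\nu^{-8}\sum_{\text{triples}}\pm\,(e_i-e_j)\,(p^\circ)^{\mathsf T}.$$
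This field takes values in the space of fresh blocks, since $e_i-e_j\perp V_{k_0}$. Each $p$ depends only on $X^{\mathsf T}$ restricted to $E$, and $E\perp e_i-e_j$. So every term has zero divergence.

Each row occurs in at most $\nu^{-2}$ triples. By (19),
$$\|b\|_F^2\lesssim\nu^2M,\qquad\|b(Z)-b(\tilde Z)\|_F^2\lesssim\nu^2\|Z-\tilde Z\|^2 .$$
The last norm is the operator norm. Evaluating $\nabla b$ in a standard Gaussian direction, whose squared operator norm has mean $O(N)$, gives $\|\nabla b\|_{\rm HS}^2\lesssim\nu^2M$. For small $\delta$, (15) thus applies with $B=M$, and
$$\mathbb P\Big(Z\in\mathcal S,\ \sum\pm\,d\cdot p^\circ\ge\nu^2M\Big)\le\exp(M-\nu^{-6}M).$$
This beats the number of choices in Step 3. Taking the signs of $d\cdot p^\circ$, we get $\sum|d\cdot p^\circ|\le\nu^2M$ w.h.p.

Finally, $p\perp W_{k_0}$ and $p\cdot w^\star=|p|^2$, so
$$d\cdot(p-p^\circ)=\frac{|p|^2\,(g_i^{k_0}-g_j^{k_0})}{|w^\star-\pi_{k_0}|^2}.$$
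By $|p|\le1$, Cauchy–Schwarz, the multiplicity bound and (19), the absolute values of these terms sum to $\lesssim\nu^9M$. This proves (16), and with it Lemma 6. ∎
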